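# A Tight Round Lower Bound for Real-Weighted Shortest Paths in Massively Parallel Computation via Layer Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact shortest paths with real edge weights in the massively parallel computation (MPC) model and the congested clique, for algorithms that add and compare weights and have unlimited local computation. With polynomially many machines and $n^{1-\varepsilon}$ words per machine, we prove that $\Omega(\log n)$ rounds are necessary, so repeated squaring is optimal. With near-linear memory, and in the congested clique, we prove a bound of $\Omega(\log\log n)$. For weighted maximum cut in the congested clique we obtain $\Omega(\sqrt n/\log^2 n)$. These bounds rely on no conjecture and hold for randomized algorithms, even when all discrete communication is free. The proof adapts a layer-collapse argument for ReLU networks. We find a subgraph whose cycles no machine can see, choose dominating weights that confine the optimum to it, and thereby eliminate a round.

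## 1 Introduction

The MPC model [14] and the congested clique [15] measure an algorithm by its number of communication rounds and treat local computation as free. A central question is whether the known $O(\log n)$-round MPC algorithms are optimal [17]. Shortest paths are a basic case. Repeated min-plus squaring takes $O(\log n)$ rounds when each machine holds $s=n^{1-\varepsilon}$ words, but the general lower bounds are of the form $\Omega(\log_s n)$, which is constant [3, 21]. Logarithmic bounds are known under the one-versus-two-cycles conjecture and related conjectures [17]. Removing the conjecture for all algorithms on Boolean inputs would separate $\mathsf{NC}^1$ from $\mathsf P$ [21], and the congested clique faces a similar barrier [4].

For real weights, the standard setting is the *comparison-addition* model [18], in which weights may only be added and compared while all other computation is unrestricted. It contains Dijkstra's algorithm, Bellman–Ford and min-plus squaring. To our knowledge, no super-constant round lower bound was known for such algorithms in MPC or in the congested clique.

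In this paper, we determine their round complexity for shortest paths in sublinear-memory MPC. We treat a larger class, which we call *linear algorithms*. Machines may extract and broadcast arbitrary discrete information about the reals they hold, but every real word they send is an affine combination of those reals. The *bandwidth* is the number of real words a machine may receive per round. Subsection 1.2 gives the formal definition. Our main theorem is as follows.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$ and $c\ge1$, and let $n$ be sufficiently large. Suppose that a linear algorithm with $n^c$ machines and bandwidth $n^{1-\varepsilon}$ finds a shortest path between two given vertices, or its length, with probability at least $1/2$ on every undirected $n$-vertex graph with positive real weights. Then it uses*
$$\Omega\big(\varepsilon^2c^{-1}\log n\big)$$
*rounds.*

For $c\ge3$ the dependence on $n$ is tight, since a min-plus squaring takes $O_\varepsilon(1)$ rounds using broadcast and aggregation trees. Our method also applies to larger machines.

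**Theorem 1.2.** *Fix $c\ge1$. With $n^c$ machines and bandwidth $n\log^c n$, the same task requires $\Omega_c(\log\log n)$ rounds. In particular, this holds for linear algorithms in the congested clique.*

By contrast, minimum spanning trees take $O(1)$ rounds in the congested clique [12]. We do not know whether Theorem 1.2 is tight. For a harder problem, the method gives a polynomial bound.

**Theorem 1.3.** *Fix $c\ge1$ and let $1\le s\le n^2$. Suppose that a linear algorithm with $n^c$ machines and bandwidth $s$ finds a maximum cut, or its weight, with probability at least $1/2$ on every $n$-vertex graph with real weights of either sign. Then it uses $\Omega_c\big(n/(\sqrt s\log^2n)\big)$ rounds. In the congested clique this is $\Omega(\sqrt n/\log^2n)$.*

Real weights are essential here, since the precision of our hard inputs depends on the algorithm. With free discrete communication, any problem with integer weights is solved in one round. Thus we prove nothing about $O(\log n)$-bit weights or the one-versus-two-cycles conjecture, and the circuit barrier does not apply. Some restriction on real messages is also necessary, because a machine could otherwise interleave the digits of all its words into one.

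Our starting point is Safran's depth hierarchy for computing the maximum with ReLU networks [22], which builds on [23]. That proof charges each first-layer neuron to a pair of coordinates and uses Turán's theorem to find many coordinates containing no charged pair. Dominating values for the other coordinates then freeze the layer and leave a smaller maximum.

We follow this plan with rounds in place of layers, which raises two difficulties. A machine holds up to $s$ arbitrary linear forms and may test any combination of them. Also, a logarithmic bound allows only a constant-factor loss in instance size per round, whereas the Turán step loses a polynomial factor. We handle the first by random sampling and the second by passing to random minors.

The rest of this section covers related work and notation. Section 2 sketches the argument, and Appendix A contains the proofs.

### 1.1 Additional related work

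**Restricted MPC algorithms.** Beame, Koutris and Suciu [1] prove a logarithmic bound for connected components for tuple-based algorithms. Im and Moseley [11] prove one for algorithms that store and merge paths. Pietracaprina et al. [19] treat matrix multiplication algorithms that compute all elementary products. These results constrain the content of messages, their routing, or the set of operations performed, so they do not cover general comparison-addition algorithms. Our bounds are incomparable with them.

**Parallel computation without bit operations.** Mulmuley and Shah [16] prove an $\Omega(\log n)$ bound for shortest paths on a PRAM without bit operations. They count the breakpoints of the distance along a line in weight space, of which there are $n^{\Theta(\log n)}$ in the worst case [2, 9]. A single machine making $O(\log^2n)$ comparisons can already have that many outcomes, so this count gives no round bound when local computation is free.

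**Related techniques.** Turán's theorem also underlies Valiant's bound for finding the maximum by parallel comparisons [24]. Nested faces, lexicographic weights and circulations are used algorithmically by Fenner, Gurjar and Thierauf [6]. Random restrictions to smaller topological minors appear in proof complexity [20]. Our sampling lemma is a form of Karger's matroid sampling argument [13]. Conditional MPC bounds for other problems appear in [8].

### 1.2 Preliminaries and notation

**Notation and terminology.** Logarithms are in base 2, and $n$ is large in terms of $\varepsilon$ and $c$. For a subspace $V\subseteq\mathbb R^E$, let $\operatorname{supp}V$ be the union of the supports of its vectors. Let $V[S]$ be the subspace of vectors in $V$ supported on $S\subseteq E$.

**Linear optimization.** An *instance* consists of a finite set $Q$ in a Euclidean space and an open convex cone $\mathcal W$ of admissible weights. Given $\mathbf w\in\mathcal W$, the task is to find a minimizer of $\langle\mathbf w,\cdot\rangle$ over $Q$, or the minimum value. For shortest paths, $Q$ consists of the indicator vectors of the $u$–$v$ paths, and $\mathcal W$ is the positive orthant.

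A *face* is the set of all minimizers for some $\mathbf w\in\mathcal W$. For a face $Q'$, let $\operatorname{lin}Q'$ be the span of the differences of its elements. The admissible weights whose set of minimizers is exactly $Q'$ form a nonempty, relatively open cone $N(Q')\subseteq(\operatorname{lin}Q')^\perp$.

**Linear algorithms.** There are $M$ machines, all of which know the instance and a shared random seed. Each starts with at most $s$ real words. These are affine functions of $\mathbf w$, usually single weights. A round has two phases.

1. Each machine broadcasts a *label* in $\mathbb N$. This is an arbitrary function of its real words, the seed and all earlier labels.
2. Machines send real words. Each is an affine function of the sender's words, with coefficients and recipient determined by the seed and the labels. No machine receives more than $s$ real words.

Memory is unlimited and all maps are jointly Borel. The sequence of labels is the *transcript*. Together with the seed, it determines the output, which is an element of $Q$ or an affine function to be evaluated at $\mathbf w$. A comparison-addition algorithm is a linear algorithm whose labels encode the outcomes of its comparisons. The congested clique is covered by $M=s=n$.

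We use only the following consequence of the definition, which is immediate by induction.

> $(\ast)$ Given the instance, the seed and the first $r-1$ rounds of labels, the label of machine $i$ in round $r$ is $\tau_{r,i}(A_{r,i}\mathbf w)$. Here $\tau_{r,i}$ is a Borel map to $\mathbb N$, and the matrix $A_{r,i}$ extends $A_{r-1,i}$ by at most $s$ rows, with $A_{0,i}$ empty.

On label histories that cannot occur, we extend the algorithm arbitrarily subject to $(\ast)$.

**Layered graphs.** A layered graph has layers $0,\dots,\ell$ of $W$ vertices each, with edges only between consecutive layers. For bookkeeping we orient the edges toward the higher layer, and call a path *forward* if it follows this orientation. For an edge set $F$, let $Z(F)$ be the space of real, signed circulations supported on $F$. It is zero exactly when $F$ is a forest. In the random graph $\mathcal G(W,\ell,D)$, each possible edge appears independently with probability $D/W$. We identify graphs with their edge sets.

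## 2 Techniques and proof sketch

An exact algorithm must eventually compare any two solutions whose weights are nearly tied. We keep many solutions tied while ensuring that no machine holds a linear form that could compare them.

### 2.1 Step 1: Collapsing a round

Call a machine with matrix $A$ *blind* to a face $Q'$ if the row space of $A$ meets $\operatorname{lin}Q'$ only in zero. In that case, for a random $\mathbf z\in N(Q')$, the vector $A\mathbf z$ has a density on the entire image of $A$. A sufficiently small perturbation of $\mathbf z$ is then unlikely to change the machine's label, although it decides which element of $Q'$ is optimal.

If all machines are blind, their labels are frozen and their messages are fixed affine functions of the perturbation. The round is thus absorbed into the next one. To iterate, we need the following object.

**Definition 2.1.** An *$(R,M,s,\beta)$-evasive chain* is a sequence of finitely valued random variables $\omega_0,\dots,\omega_R$, each determining its predecessors. The variable $\omega_0$ determines an instance, and $\omega_r$ determines a face $Q_r$ for $r\ge1$. We require that:

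1. $Q_1\supseteq\dots\supseteq Q_R$, $|Q_R|\ge1/\beta$, and every singleton in $Q_R$ is a face.
2. For each $r\ge1$ and any $M$ subspaces of dimension at most $s$ determined by $\omega_{r-1}$, the probability that one of them meets $\operatorname{lin}Q_r$ nontrivially is at most $\beta$.

**Proposition 2.2.** *If such a chain exists, then every $R$-round linear algorithm with $M$ machines and bandwidth $s$ has an input on which it succeeds with probability at most $(2R+1)\beta$.*

### 2.2 Step 2: From subspaces to small edge sets

The forward $u$–$v$ paths inside a subgraph $F$ form a face, and their differences lie in $Z(F)$. We therefore seek a subgraph that supports no nonzero circulation from any machine's row space.

The rows may involve every edge. Nevertheless, each $s$-dimensional space $V$ can be charged to a set $B$ of $O(s\log n)$ edges. After a random half of the edges is deleted, all surviving vectors of $V$ are likely to be supported on $B$ (Lemma A.2). This replaces the pair of coordinates charged to a neuron in [22].

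### 2.3 Step 3: Thinning a random layered graph

It remains to turn each such $B$ into a forest. In $\mathcal G(W,\ell,D)$ with large $D$, a near-linear set of edges contains at most $n(6D^{0.8})^k$ cycles of length $k$. Thinning the degree from $D$ to $D^\gamma$, for a small constant $\gamma$, destroys all the long cycles. The few remaining short cycles are removed directly. This can be repeated $\Omega(\log\log n)$ times, which gives Theorem 1.2.

### 2.4 Step 4: Restoring the degree by contraction

For Theorem 1.1 we keep $D$ constant. After a few edges are removed, every subspace of circulations of dimension $t\le n^{1-\varepsilon}$ has support of size $\Omega(\varepsilon t\log n)$. Deleting half of the edges then shrinks its expected dimension by a factor of $n^{\Omega(\varepsilon)}$.

We restore the degree by contracting disjoint stars. The result is again an exact random layered graph, with width $W/16$ and length $\ell/3$. Constantly many such steps blind all the machines, and there is room for $\Omega(\varepsilon\log n)$ steps.

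### 2.5 Step 5: Maximum cut

Maximum cut can express the minimization of a quadratic form over $\mathbf y\in\{0,\pm1\}^d$, where $d=\lfloor n/2\rfloor$. Equations $\langle\mathbf a,\mathbf y\rangle=0$ define faces of this problem. We show that $O(\sqrt s\log n)$ random equations blind every machine. Many solutions survive $\Omega(n/\log n)$ equations, which gives Theorem 1.3.

## References

1. P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. arXiv:1306.5972.
2. P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.
3. M. Charikar, W. Ma, L.-Y. Tan. New lower bounds for massively parallel computation from query complexity. arXiv:2001.01146.
4. A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. *PODC*, 2014.
5. Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. *SIAM J. Comput.*, 2013.
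6. S. Fenner, R. Gurjar, T. Thierauf. Bipartite perfect matching is in quasi-NC. *STOC*, 2016.
7. H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
8. M. Ghaffari, F. Kuhn, J. Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. *FOCS*, 2019.
9. D. Gusfield. *Sensitivity analysis for combinatorial optimization.* PhD thesis, UC Berkeley, 1980.
10. T. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. *FOCS*, 2006.
11. S. Im, B. Moseley. A conditional lower bound on graph connectivity in MapReduce. arXiv:1904.08954.
12. T. Jurdziński, K. Nowicki. MST in $O(1)$ rounds of congested clique. *SODA*, 2018.
13. D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming*, 1998.
14. H. Karloff, S. Suri, S. Vassilvitskii. A model of computation for MapReduce. *SODA*, 2010.
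15. Z. Lotker, B. Patt-Shamir, E. Pavlov, D. Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. *SIAM J. Comput.*, 2005.
16. K. Mulmuley, P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 2001.
17. D. Nanongkai, M. Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. arXiv:2001.02191.
18. S. Pettie, V. Ramachandran. A shortest path algorithm for real-weighted undirected graphs. *SIAM J. Comput.*, 2005.
19. A. Pietracaprina, G. Pucci, M. Riondato, F. Silvestri, E. Upfal. Space-round tradeoffs for MapReduce computations. *ICS*, 2012.
20. T. Pitassi, B. Rossman, R. Servedio, L.-Y. Tan. Poly-logarithmic Frege depth lower bounds via an expander switching lemma. *STOC*, 2016.
21. T. Roughgarden, S. Vassilvitskii, J. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *J. ACM*, 2018.
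22. I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417.
23. I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.
24. L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.

## A Proofs

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $\mathbf x$ have a density on a finite-dimensional space, and let $\tau$ be a Borel map from that space to $\mathbb N$. Then $\mathbf b\mapsto\Pr[\tau(\mathbf x+\mathbf b)\ne\tau(\mathbf x)]$ is continuous. In particular, it tends to zero as $\mathbf b\to\mathbf0$.*

*Proof.* For every Borel set $S$, continuity of translation in $L^1_{\rm loc}$ gives $\Pr[\mathbf x\in S,\ \mathbf x+\mathbf b\notin S]\to0$ as $\mathbf b\to\mathbf0$. Summing over the level sets of $\tau$, by dominated convergence, gives continuity at $\mathbf 0$. Applying this to $\mathbf x+\mathbf b$ gives continuity at $\mathbf b$. ∎

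**Lemma A.2.** *Let $V\subseteq\mathbb R^E$ be a subspace and $K>0$. Let $S$ contain each element of $E$ independently with probability $p\le1/2$.*

1. *If $|\operatorname{supp}U|\ge K\dim U$ for all subspaces $U\subseteq V$, then $\mathbb E\dim V[S]\le2^{-K}\dim V$.*
2. *For every $V$ there is a set $B\subseteq E$ with $|B|\le K\dim V$ such that $\Pr\big[V[S]\not\subseteq V[B]\big]\le2^{-K}\dim V$.*

*Proof.* (1) Give the elements independent exponential lifetimes of rate 1, and let $S_t$ be the set alive at time $t$. The death of an element of $\operatorname{supp}V[S_t]$ lowers $\dim V[S_t]$ by exactly one, and other deaths leave it unchanged. Hence
$$\frac{d}{dt}\,\mathbb E\dim V[S_t]=-\mathbb E\,|\operatorname{supp}V[S_t]|\le-K\,\mathbb E\dim V[S_t].$$
Integrate up to $t=\ln(1/p)\ge\ln2$.

(2) Choose $B$ maximizing $K\dim V[B]-|B|$. Comparison with the empty set gives $|B|\le K\dim V$. Let $V'$ be the projection of $V$ onto the coordinates outside $B$. If a subspace $U\subseteq V'$ has support $B'$, then $\dim V[B\cup B']\ge\dim V[B]+\dim U$. By maximality, $|B'|\ge K\dim U$, so part (1) applies to $V'$. Any vector in $V[S]\setminus V[B]$ projects to a nonzero vector of $V'[S\setminus B]$, and Markov's inequality finishes the proof. ∎

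Call a layered graph *expanding* if, for every set $U$ of at least $W/2$ vertices in one layer, each adjacent layer has fewer than $W/8$ vertices with fewer than 8 neighbors in $U$.

**Lemma A.3.**

1. *For $512\le D\le W$, the graph $\mathcal G(W,\ell,D)$ is expanding with probability at least $1-2\ell e^{-2W}$.*
2. *Suppose a layered graph is expanding, $W\le n$ and $\ell\ge2\log n$. After deleting any set of at most $W/4$ vertices, some two vertices are joined by at least $n$ forward paths.*

*Proof.* (1) A vertex has at least 256 neighbors in $U$ in expectation. By the Chernoff bound, it has fewer than 8 with probability at most $e^{-32}$, independently of the other vertices in its layer. A union bound over the ordered pair of layers, the set $U$ and the set of exceptional vertices gives $2\ell\cdot4^We^{-4W}\le2\ell e^{-2W}$.

(2) Let $U_\ell$ be the set of surviving vertices of layer $\ell$. For $i<\ell$, let $U_i$ be the set of surviving vertices of layer $i$ with at least two neighbors in $U_{i+1}$. Inductively, $|U_i|\ge W-W/8-W/4\ge W/2$. A vertex of $U_0$ therefore starts at least $2^\ell\ge n^2$ forward paths to the last layer, and at least $n$ of them have the same endpoint. ∎

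**Lemma A.4.** *Consider a finite random process with histories $\omega_0,\dots,\omega_R$. Suppose that $\omega_0$ determines a layered graph $G_0$ on at most $n$ vertices, and that $\omega_r$ determines an edge set $E_r$, with $G_0\supseteq E_1\supseteq\dots\supseteq E_R$. Suppose also that:*

- *(a) For each $r\geq1$ and any $n^{c+2}$ subspaces of dimension at most $s$ determined by $\omega_{r-1}$, all of them meet $Z(E_r)$ trivially with probability at least $1-4/n$.*
- *(b) With probability at least $1/2$, some two vertices are joined by at least $n$ forward paths in $E_R$.*

*Then the shortest path problem on $n$ vertices has an $(R,n^c,s,8/n)$-evasive chain.*

*Proof.* Condition on the event in (b), let $(u,v)$ be the first such pair in a fixed order, and replace each $\omega_r$ by $(\omega_r,u,v)$. The instance is the undirected graph $G_0$, padded with isolated vertices, with terminals $u$ and $v$. Let $Q_r$ be the set of forward $u$–$v$ paths in $E_r$.

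The forward paths are exactly the $u$–$v$ paths with the fewest edges. Hence $Q_r$ is the set of minimizers for the weights equal to 1 on $E_r$ and 2 elsewhere. Replacing $E_r$ by a single path shows that each singleton in $Q_R$ is a face. Also, $\operatorname{lin}Q_r\subseteq Z(E_r)$.

Any $n^c$ subspaces determined by $(\omega_{r-1},u,v)$ belong to a list of $n^{c+2}$ subspaces determined by $\omega_{r-1}$ alone, obtained by trying all pairs of terminals. We apply (a) to this list. The conditioning at most doubles the failure probability. ∎

### A.2 Proof of Proposition 2.2

**The input distribution.** Draw the chain, draw $\mathbf q$ uniformly from $Q_R$, and put $Q_{R+1}=\{\mathbf q\}$. For $1\le r\le R+1$, let $\mathbf z_r$ be uniform among the vectors of $N(Q_r)$ of norm less than 1. Formally, we draw in advance one independent vector for each $r$, each possible instance and each face, and use the one that applies. The algorithm's seed is independent of all this.

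For constants $\eta_1=1$ and $0<\eta_{r+1}\le\eta_r/2$, to be chosen below, set
$$\mathbf w_r=\sum_{j\le r}\eta_j\mathbf z_j,\qquad\mathbf w=\mathbf w_{R+1}\in\mathcal W.$$
The element $\mathbf q$ minimizes every $\mathbf z_r$ and is the only minimizer of $\mathbf z_{R+1}$. It is therefore the only minimizer of $\mathbf w$.

**A surrogate transcript.** Let $T_0$ be empty. Given $T_{r-1}$, take $A_{r,i}$ and $\tau_{r,i}$ from $(\ast)$, and form $T_r$ by appending the labels $\tau_{r,i}(A_{r,i}\mathbf w_r)$. Then $T_r$ depends only on the seed, $\omega_r$ and $\mathbf z_1,\dots,\mathbf z_r$. By induction, the true transcript on $\mathbf w$ equals $T_R$ provided that, for every $r\le R$,
$$\tau_{r,i}(A_{r,i}\mathbf w)=\tau_{r,i}(A_{r,i}\mathbf w_r)\quad\text{for all }i.\tag{1}$$

**All machines are blind.** Let $L_r=\operatorname{lin}Q_r$, let $L_0$ be the whole space, and let $U_{r,i}$ be the row space of $A_{r,i}$. Let $\mathcal B_r$ be the event that $U_{j,i}\cap L_j=\{\mathbf0\}$ for all $i$ and all $j\le r$.

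On $\mathcal B_{r-1}$, the space $V_i=U_{r,i}\cap L_{r-1}$ meets $U_{r-1,i}$ trivially, so $\dim V_i\le s$ by $(\ast)$. Moreover, $U_{r,i}\cap L_r=V_i\cap L_r$. Outside $\mathcal B_{r-1}$, put $V_i=\{\mathbf0\}$. Once the seed and the vectors drawn in advance are fixed, the $V_i$ are functions of $\omega_{r-1}$. Evasiveness gives $\Pr[\mathcal B_{r-1}\setminus\mathcal B_r]\le\beta$, and hence $\Pr[\mathcal B_R]\ge1-R\beta$.

**Choosing the scales.** Suppose $\eta_1,\dots,\eta_r$ have been chosen. Let $H_r$ consist of the seed, $\omega_r$ and $\mathbf z_1,\dots,\mathbf z_{r-1}$. It determines $A_{r,i}$, $\tau_{r,i}$ and whether $\mathcal B_r$ holds.

On $\mathcal B_r$, taking orthogonal complements shows that $\ker A_{r,i}+L_r^\perp$ is the whole space. Thus $A_{r,i}$ maps $L_r^\perp$ onto $\operatorname{im}A_{r,i}$. Given $H_r$, the vector $\mathbf z_r$ has a density on $L_r^\perp$, so $A_{r,i}\mathbf w_r$ has a density on $\operatorname{im}A_{r,i}$. By Lemma A.1, the random variable
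$$\phi_r(\rho)=\mathbf 1_{\mathcal B_r}\sum_{i=1}^M\ \sup_{\|\mathbf h\|\le\rho}\Pr\big[\tau_{r,i}(A_{r,i}(\mathbf w_r+\mathbf h))\ne\tau_{r,i}(A_{r,i}\mathbf w_r)\,\big|\,H_r\big]$$
tends to zero pointwise as $\rho\to0$. It is measurable because, by continuity, the supremum can be taken over a countable dense set. By dominated convergence, there is a constant $\rho_r>0$ with $\mathbb E\,\phi_r(\rho_r)\le\beta$. Set $\eta_{r+1}=\min\{\eta_r,\rho_r\}/2$.

With these choices, $\|\mathbf w-\mathbf w_r\|\le2\eta_{r+1}\le\rho_r$. Given $H_r$, the vector $\mathbf w-\mathbf w_r$ is independent of $\mathbf z_r$. So the probability that $\mathcal B_r$ holds and (1) fails is at most $\beta$. Altogether, the true transcript equals $T_R$ with probability at least $1-2R\beta$.

**Conclusion.** Given the seed, $\omega_R$ and $\mathbf z_1,\dots,\mathbf z_R$, the transcript $T_R$ is fixed while $\mathbf q$ is uniform on $Q_R$. The solution named by $T_R$ is thus correct with probability at most $\beta$. The algorithm succeeds with probability at most $(2R+1)\beta$, and averaging yields a single input with this bound.

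Suppose instead that the algorithm outputs a value $f(\mathbf w)$. Given the seed and the instance, there are countably many possible affine functions $f$, and $\mathbf w$ has a density because $\mathbf z_{R+1}$ does. Hence, almost surely, $f(\mathbf w)=\langle\mathbf w,\mathbf q\rangle$ implies $f\equiv\langle\cdot,\mathbf q\rangle$. A successful transcript therefore names $\mathbf q$, and the same bound applies. ∎

### A.3 Proof of Theorem 1.2

Set $s=n\log^cn$ and
$$C=c+5,\quad K=C\log n,\quad\gamma=\frac1{40C},\quad\ell=\lceil2\log n\rceil,\quad W=\Big\lfloor\frac n{\ell+1}\Big\rfloor,\quad D_r=n^{\gamma^{r+1}}.$$
Let $R$ be the largest integer with $D_R\ge2^{\sqrt{\log n}}$. Then $R=\Omega_c(\log\log n)$, and every polylogarithmic factor is $D_r^{o(1)}$, uniformly for $r\le R$.

Draw $G_0\sim\mathcal G(W,\ell,D_0)$. Obtain $G_{r+1}$ by keeping each edge of $G_r$ independently with probability $D_r^{\gamma-1}$, so that $G_r\sim\mathcal G(W,\ell,D_r)$ for all $r$. Put $g_r=10C\log n/\log D_r$, and let $X_{r+1}$ be the set of edges lying on cycles of length at most $g_r$ in $G_{r+1}$. Define
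$$E_r=G_r\setminus(X_1\cup\dots\cup X_r),\qquad\omega_r=(G_0,\dots,G_r).$$
We verify the hypotheses of Lemma A.4.

**Small edge sets have few cycles.** Fix $r<R$ and write $D=D_r$. We claim that, with probability at least $1-1/n$, the graph $G_r$ has maximum degree at most $4D$ and has no subgraph with $h\ge1$ vertices and between $hD^{0.6}$ and $Ks$ edges.

The degree bound follows from the Chernoff bound. A subgraph as described has $h\le KsD^{-0.6}$ and contains $m=\lceil hD^{0.6}\rceil$ edges. For a given $h$, the probability that one exists is at most
$$n^h\binom{h^2}{m}\Big(\frac DW\Big)^m\le n^h\Big(\frac{eKs}{WD^{0.2}}\Big)^m\le\big(n\,2^{-D^{0.6}}\big)^h,$$
since $Ks/W$ is polylogarithmic. Summing over $h$ proves the claim.

Assume that these two properties hold, and let $B\subseteq G_r$ have at most $Ks$ edges. Every subgraph of $B$ has a vertex of degree less than $2D^{0.6}$. Removing such vertices one at a time gives an orientation of $B$ with out-degrees at most $2D^{0.6}$ and in-degrees at most $4D$. As in [10], the matrix of this orientation has norm at most $\sqrt{8D^{1.6}}$, so the adjacency matrix of $B$ has norm at most $6D^{0.8}$. Hence $B$ has at most $n(6D^{0.8})^k$ cycles of length $k$. The probability that one of length greater than $g_r$ survives in $G_{r+1}$ is at most
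$$\sum_{k>g_r}n\big(6D^{\gamma-0.2}\big)^k\le\sum_{k>g_r}nD^{-k/10}\le2n^{1-C}.\tag{2}$$

**Condition (a).** Let $V$ be determined by $\omega_r$, with $\dim V\le s$. Apply Lemma A.2(2) to $V[G_r]$ to obtain $B\subseteq G_r$ with $|B|\le Ks$. Except with probability $2^{-K}s\le n^{2-C}$, every vector of $V\cap Z(E_{r+1})$ is a circulation on $B\cap E_{r+1}$.

This edge set has no cycle of length at most $g_r$, by construction. By (2), it is a forest except with probability $2n^{1-C}$. For $n^{c+2}$ subspaces, the total failure probability is at most
$$1/n+n^{c+2}\big(n^{2-C}+2n^{1-C}\big)\le4/n.$$

**Condition (b).** Counting cycles with a marked starting edge gives
$$\mathbb E|X_{r+1}|\le\sum_{k\le g_r}n(2W)^{k-1}\Big(\frac{D_{r+1}}W\Big)^k\le\frac nW\,D_{r+1}^{2g_r}=\frac nW\sqrt n.$$
By Markov's inequality, $|X_1\cup\dots\cup X_R|\le W/4$ with probability $1-o(1)$. Delete one endpoint of each of these edges from $G_R$ and apply Lemma A.3.

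By Lemma A.4 and Proposition 2.2, every $R$-round algorithm succeeds with probability $O(R/n)$ on some input. ∎

### A.4 Proof of Theorem 1.1

Set $s=n^{1-\varepsilon}$, $D=1024$, $K=\frac\varepsilon{100}\log n$ and $J=\lfloor K\rfloor$. For $0\le j\le J$, let
$$W_j=16^{J-j}\lceil n^{1-\varepsilon/10}\rceil,\qquad\ell_j=3^{J-j}\lceil2\log n\rceil.$$
Since $48^J\le n^{0.06\varepsilon}$, we have $W_0(\ell_0+1)\le n$.

**The sequence of minors.** Draw $G_0\sim\mathcal G(W_0,\ell_0,D)$. Given $G_j\sim\mathcal G(W_j,\ell_j,D)$, construct $G_{j+1}$ as follows.

1. Keep each edge of $G_j$ independently with probability $1/2$. The resulting graph $S_j$ has law $\mathcal G(W_j,\ell_j,512)$.
2. For each layer whose index is divisible by 3, greedily choose $W_j/16$ vertex-disjoint stars of $S_j$ centered in that layer. Each star has exactly 8 leaves in each adjacent layer. These stars are the vertices of $G_{j+1}$.
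3. For two stars centered in layers $3i$ and $3i+3$, consider the 64 possible edges between their leaves in layers $3i+1$ and $3i+2$. If $S_j$ contains one of them, choose the first. Make it an edge of $G_{j+1}$ independently with probability $(D/W_{j+1})/\pi_j$, where $\pi_j=1-(1-512/W_j)^{64}$.

The last probability is at most 1, because $\pi_j\ge32\cdot512/W_j=D/W_{j+1}$.

Step 2 succeeds whenever $S_j$ is expanding. Indeed, until a layer is finished, at least half of each adjacent layer is unused, so at least $W_j-2W_j/8-W_j/16>0$ centers are available. By Lemma A.3, it succeeds for all $j$ with probability $1-o(1)$. If it fails, we draw $G_{j+1}$ afresh from $\mathcal G(W_{j+1},\ell_{j+1},D)$.

Step 2 reads only edges touching the center layers, and step 3 reads pairwise disjoint sets of other edges. Hence $G_{j+1}\sim\mathcal G(W_{j+1},\ell_{j+1},D)$ exactly.

**Lifting to $G_0$.** Suppose that no failure occurs in the construction of $G_j$. Undoing the contractions turns the vertices of $G_j$ into disjoint trees in $G_0$, and its edges into edges of $G_0$ between those trees. Let $\widehat G_j\subseteq G_0$ be the union of these trees and edges. We record three facts.

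- We have $\widehat G_{j+1}\subseteq\widehat G_j$, and every edge of $G_j$ that belongs to $\widehat G_{j+1}$ lies in $S_j$.
- Restriction to the edges of $G_j$ maps $Z(\widehat G_j)$ injectively into $Z(G_j)$. Conservation follows by summing over each tree, and injectivity holds because a forest supports no nonzero circulation.
- Root the tree of each star at the root of its center's tree. A forward path of $G_{j+1}$ expands to a forward path of $G_j$ through the centers. By induction, distinct forward paths between two vertices of $G_j$ lift to distinct forward paths in $\widehat G_j$ between their roots.

**Removing dense spots.** Consider a connected subgraph of $G_j$ with $h$ vertices and $m$ edges, whose circulation space has dimension $t=m-h+1$. Call it *dense* if $m\le Ks$ and $t>m/K$. Let $X_j$ be the set of edges in dense subgraphs of $G_j$. Summing over components, we get
$$\dim Z(B)\le|B|/K\quad\text{for all }B\subseteq G_j\setminus X_j\text{ with }|B|\le Ks.\tag{3}$$

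A dense subgraph has $h\le m\le\min\{Kt,Ks\}$. It consists of a spanning tree and $t$ further edges. There are at most $n(8W_j)^{h-1}$ possible trees, as we see by choosing a root, one of at most $4^{h-1}$ plane tree shapes, and each remaining vertex. There are at most $\binom{h^2}t\le(eK^2s)^t$ choices for the further edges. The expected number of dense subgraphs with parameters $h,t$ is therefore at most
$$n\,(8D)^{Kt}\Big(\frac{eK^2sD}{W_j}\Big)^t\le n^{1-0.7\varepsilon t},$$
where we used $(8D)^K=n^{0.13\varepsilon}$ and $s/W_j\le n^{-0.9\varepsilon}$. It follows that
$$\mathbb E|X_j|\le\sum_{t\ge1}(Kt)^2n^{1-0.7\varepsilon t}\le n^{1-\varepsilon/2}.\tag{4}$$

Define the nested edge sets $F_j=\widehat G_j\setminus(X_0\cup\dots\cup X_j)$, with $F_j=\emptyset$ after a failure.

**Decay of dimension.** Condition on the process up to $G_j$, and let $V\subseteq Z(F_j)$ have dimension at most $s$. We claim that
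$$\mathbb E\dim\big(V\cap Z(F_{j+1})\big)\le n^{-\varepsilon/100}\dim V.\tag{5}$$

This is trivial after a failure. Otherwise, let $V'\subseteq Z(G_j\setminus X_j)$ be the isomorphic image of $V$ under restriction. If some subspace $U\subseteq V'$ had $|\operatorname{supp}U|<K\dim U\le Ks$, then (3) would give $\dim U\le|\operatorname{supp}U|/K<\dim U$. So Lemma A.2(1) applies to $V'$. Restriction maps $V\cap Z(F_{j+1})$ injectively into $V'[S_j]$, and $2^{-K}=n^{-\varepsilon/100}$. This proves (5).

**Condition (a).** Let
$$b=\lceil100(c+4)/\varepsilon\rceil,\qquad R=\lfloor J/b\rfloor=\Omega(\varepsilon^2c^{-1}\log n),\qquad E_r=F_{br},$$
and let $\omega_r$ be the process up to $G_{br}$. Suppose that $V$ is determined by $\omega_{r-1}$ and has dimension at most $s$. Applying (5) $b$ times, starting from $V\cap Z(E_{r-1})$, gives
$$\mathbb E\dim\big(V\cap Z(E_r)\big)\le s\,n^{-c-4}\le n^{-c-3}.$$
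Markov's inequality and a union bound over $n^{c+2}$ subspaces give (a).

**Condition (b).** By (4) and Markov's inequality, $\sum_j|X_j|\le W_J/4$ with probability $1-o(1)$. Also with probability $1-o(1)$, there is no failure and $G_J$ is expanding.

Delete each vertex of $G_J$ whose tree contains the tail of an edge in $X_0\cup\dots\cup X_J$. The trees are disjoint, so at most $W_J/4$ vertices are deleted. Lemma A.3(2) provides $n$ forward paths with common endpoints. Their lifts lie in $F_J\subseteq E_R$.

By Lemma A.4 and Proposition 2.2, every $R$-round algorithm succeeds with probability $O(R/n)$ on some input. ∎

### A.5 Proof of Theorem 1.3

**Reduction.** Let $d=\lfloor n/2\rfloor$ and let $Y$ be a symmetric $d\times d$ matrix. Take two vertices $i,i'$ for each $i\le d$, and an isolated vertex if $n$ is odd. Give weight $Y_{ij}/2$ to every edge between $\{i,i'\}$ and $\{j,j'\}$, including the edge $ii'$ when $i=j$.

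For a cut given by signs $\sigma$, put $y_i=(\sigma_i+\sigma_{i'})/2$. Expanding shows that $\mathbf y^\top Y\mathbf y$ equals a fixed linear function of $Y$ minus twice the weight of the cut. The edge weights are linear in $Y$. A linear algorithm for maximum cut therefore yields one with the same parameters for
$$Q=\{\mathbf y\mathbf y^\top:\mathbf y\in\{0,\pm1\}^d\},$$
where $\mathcal W$ is the space of all symmetric matrices with the trace inner product.

**One random equation.** Let $V$ be a space of symmetric matrices of dimension $t\ge1$, and write $V\mathbf a=\{Y\mathbf a:Y\in V\}$. We claim that, for uniform $\mathbf a\in\{0,1\}^d$,
$$\mathbb E\dim V\mathbf a\ge\sqrt t/3.\tag{6}$$

Let $k\geq1$ be the maximum of $\dim V\mathbf a$ over $\mathbf a\in\mathbb R^d$. Suppose it is attained at $\mathbf a_0$, with basis $Y_1\mathbf a_0,\dots,Y_k\mathbf a_0$. We bound $k$ by a standard perturbation argument (cf. [7]).

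Let $Y\in V$ satisfy $Y\mathbf a_0=\mathbf0$, and suppose that $Y\mathbf b\notin V\mathbf a_0$ for some $\mathbf b$. For small $\delta>0$, the $k$ vectors $Y_i(\mathbf a_0+\delta\mathbf b)$ and the vector $Y(\mathbf a_0+\delta\mathbf b)=\delta Y\mathbf b$ would be independent, contradicting maximality. So every such $Y$ is symmetric with range in $V\mathbf a_0$. These matrices form a space of dimension $t-k$. Hence $t-k\le k(k+1)/2$, which gives $k\ge\sqrt{t/2}$.

Some $k\times k$ minor of $(Y_1\mathbf a,\dots,Y_k\mathbf a)$ is a nonzero polynomial of degree $k$ in $\mathbf a$. At any point $\mathbf a$, constant row operations make at least $k-\dim V\mathbf a$ of its rows vanish, so the minor vanishes there to at least that order.

The multiplicity Schwartz–Zippel lemma [5] states that a nonzero polynomial of degree $k$ has average vanishing order at most $k/|S|$ on a finite grid $S^d$. Taking $S=\{0,1\}$ gives $\mathbb E\dim V\mathbf a\ge k/2$, which proves (6).

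When $t\le s$, it follows that
$$\mathbb E\dim\{Y\in V:Y\mathbf a=\mathbf0\}\le\Big(1-\frac1{3\sqrt s}\Big)t.\tag{7}$$

**The chain.** Let
$$b=\lceil3(c+3)\sqrt s\,\ln n\rceil,\qquad R=\Big\lfloor\frac d{2b\log(d+1)}\Big\rfloor.$$
We may assume $R\ge1$, since otherwise the theorem is trivial. Draw independent uniform vectors $\mathbf a_1,\dots,\mathbf a_{bR}\in\{0,1\}^d$, let $\omega_r$ list the first $br$ of them, and put
$$Q_r=\{\mathbf y\mathbf y^\top\in Q:\langle\mathbf a_j,\mathbf y\rangle=0\text{ for all }j\le br\}.$$

This is the set of minimizers of $\sum_{j\le br}\langle\mathbf a_j,\mathbf y\rangle^2$, so it is a face. Each singleton $\{\mathbf p\mathbf p^\top\}\subseteq Q$ is also a face, since $\sum_{i:p_i=0}y_i^2-\langle\mathbf p,\mathbf y\rangle^2$ is minimized exactly at $\mathbf y=\pm\mathbf p$.

By the pigeonhole principle, at least $2^d/(d+1)^{bR}\ge2^{d/2}$ vectors of $\{0,1\}^d$ have the same inner products with all the $\mathbf a_j$. Subtracting one of them from each shows that $|Q_R|\ge2^{d/2-1}\ge n$.

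Finally, every $Y\in\operatorname{lin}Q_r$ satisfies $Y\mathbf a_j=\mathbf0$ for $j\le br$. Let $V$ be determined by $\omega_{r-1}$, with $\dim V\le s$. Applying (7) to the $b$ new vectors gives
$$\mathbb E\dim(V\cap\operatorname{lin}Q_r)\le s\,n^{-c-3}\le n^{-c-1}.$$
The chain is therefore $(R,n^c,s,1/n)$-evasive. Since $(2R+1)/n=o(1)$, Proposition 2.2 shows that at least $R+1=\Omega_c\big(n/(\sqrt s\log^2n)\big)$ rounds are needed. ∎
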